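# The Sample Complexity of Sparse Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Invariant Risk Minimization (SparseIRM) selects $K$ out of $d$ features by minimizing a risk plus an invariance penalty. Existing analyses give sufficient sample sizes that are polynomial in $K$ and logarithmic in $d$. We determine the required sample size up to constant factors in the linear model of Zhou et al. (2022). Our upper bound is at most linear in the penalty weight, whereas theirs is quadratic. Our lower bound matches it and holds for all penalty weights simultaneously. For example, with equally strong invariant features, label variance of constant order and environment gap $\Delta$, SparseIRM needs $\Theta(\Delta^{-2}K^2(K\ln K+\ln d))$ samples. We then show that a penalty computed one feature at a time needs only $O((K+\Delta^{-2})\ln d)$ samples. This rate is minimax optimal, and it is attained in polynomial time without knowing $K$.

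## 1. Introduction

A predictor that relies on spurious features can fail when the distribution shifts. Invariant Risk Minimization (IRM; Arjovsky et al., 2019) tries to avoid such features by asking that one predictor be optimal in every training environment. Zhou et al. (2022) showed that overparameterization defeats this requirement, and they added a sparsity constraint. Their main theorem states that, in a linear model, the invariant mask is the unique minimizer of the constrained loss once $n>Q_1+Q_2\ln(d/\delta)$. The coefficient $Q_2$ is at least of order $\lambda^2K^2$, where $\lambda$ is the penalty weight.

The true sample size is set by two opposing demands on $\lambda$:

- On one hand, $\lambda$ must be large. The average of $K$ spurious features predicts the label almost perfectly in every environment, so its penalty is very small.
- On the other hand, a large $\lambda$ magnifies the sampling noise in the penalty of the invariant mask. It can then pay to exchange an invariant feature for a useless one.

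We quantify both effects up to constants. For the upper bound, the key idea is that two nearby masks share most of their penalty noise, so we bound the difference of their penalties directly. For the lower bound, we construct the masks that win when the sample is too small.

Our contributions are the following:

- We prove a lower bound for SparseIRM that no choice of $\lambda$ can avoid (Section 3.2).
- We prove a matching upper bound. It holds for any number of environments and extends to budgets larger than the number of invariant features (Section 4.1).
- We give a featurewise penalty that needs polynomially fewer samples, together with an efficient algorithm and a matching minimax lower bound (Section 4.2).

**Notations:** A mask is identified with its support $S\subseteq[d]$. We write $|\cdot|$ for cardinality and for the Euclidean norm. The letters $c,C$ denote positive constants that may change between occurrences. In upper bounds they depend only on the constant $M$ below, and in lower bounds they are absolute. The symbol $\asymp$ means equality up to such constants.

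## 2. Related Work

### 2.1. Invariance and Sparsity

Invariant prediction originates with Peters et al. (2016). The closest work to ours, after Zhou et al. (2022), is Du & Banerjee (2025). They give a corrected non-asymptotic analysis of SparseIRM, with sample size polynomial in $K$ and logarithmic in $d$, and guarantees for an efficient implementation.

Fan et al. (2024) and Feng et al. (2026) study a gradient penalty on the selected features in more general models. The selection guarantee of Feng et al. (2026, Theorem 3) includes a requirement of order $\lambda^2K\ln(ed/K)/\min_j\gamma_j^2$, where $\gamma$ is the invariant coefficient vector. Zhang et al. (2026) penalize differences in both coefficients and risks, using mixed-integer programming. We know of no earlier matching upper and lower bounds for the SparseIRM loss.

### 2.2. Efficient Feature Selection

Gu et al. (2025) prove that finding invariant sets is NP-hard in general. They also propose feature weights precomputed from small regressions. Our featurewise penalty combines that idea with the comparison of risks across environments in Krueger et al. (2021).

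Our analysis of forward selection uses the oracle-path argument of Tropp & Gilbert (2007); see Joseph (2013) for noisy random designs. It also uses an eigenvalue bound on the greedy gain, as in Das & Kempe (2011). The regression part of our minimax lower bound is classical (Wainwright, 2009).

## 3. Investigating the Sample Size Required by SparseIRM

### 3.1. Preliminaries

There are $E\ge2$ environments, each with $n$ independent samples. Let $\mathbb E^e$ and $\hat{\mathbb E}^e$ be the population and empirical means in environment $e$, and let $\mathbb E=\frac1E\sum_e\mathbb E^e$. For a mask $S$, put $\hat R^e_S(v)=\hat{\mathbb E}^e(y-v^\top x_S)^2$ and

$$
\hat R(S)=\min_v\frac1E\sum_e\hat R^e_S(v),\qquad 
\hat J(S)=\hat R(S)-\frac1E\sum_e\min_v\hat R^e_S(v).
$$

SparseIRM minimizes

$$\hat{\mathcal L}_\lambda(S)=\hat R(S)+\lambda\hat J(S)\quad\text{subject to } |S|\le K,\tag{1}$$

where $K\le d$. Up to the factor $1/E$, this is the minimax loss in Eqs. (14)–(15) of Zhou et al. (2022), on which the proof of their Theorem 1 is based.

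### 3.2. Failure of SparseIRM in the Linear Case

**[Settings].** The $d$ features consist of $d_{inv}\ge1$ invariant, $d_s$ spurious and $d_r$ random features, in unknown positions. In environment $e$,

$$y=\gamma^\top x_{inv}+\epsilon,\qquad x_s=y\mathbf 1+\alpha^e\circ\epsilon_s,\qquad x_r=\epsilon_r,$$

where $\circ$ is the entrywise product. Let $I$ be the set of invariant features, and write $a_j^e=(\alpha_j^e)^2$.

**Assumption 1.** In each environment, the blocks $x_{inv},\epsilon,\epsilon_s,\epsilon_r$ are independent and centered. Their covariances are nonsingular and do not depend on $e$, with $\operatorname{Var}\epsilon=1$ and $\operatorname{Cov}\epsilon_s=\mathrm{Id}$. Every linear form $f$ in these variables satisfies $\mathbb E^e\exp(f)\le\exp(M\,\mathbb E^ef^2/2)$.

**Assumption 2.** For each spurious $j$, we have $a_j^e\in[1/M,M]$ and $\frac1E\sum_e(a_j^e-\bar a_j)^2\ge\Delta^2$. Here $\bar a_j=\frac1E\sum_ea_j^e$ and $\Delta\in(0,1]$.

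**Assumption 3.** We have $\operatorname{Var}y\le V$. For some $b>0$ and every $A\subseteq I$,
$$\min_v\mathbb E(y-v^\top x_A)^2\ge1+b\,|I\setminus A|.$$

The last inequality always holds with $b=\lambda_{\min}(\operatorname{Cov}x_{inv})\min_j\gamma_j^2$. We do not need the eigenvector condition in Assumption 5 of Zhou et al.

For $\delta\in(0,1/2]$, define

$$L=\ln(Ed/\delta),\qquad \ell=\ln(EK/\delta),\qquad \lambda_*=K^2V/\Delta^2,$$

$$
Q(\lambda)=\frac Lb+\lambda K+\lambda L+\frac{\lambda\ell}{b}
+\min\left\{\frac{\lambda K}{b},\ \Big(\frac{\lambda\sqrt K\,L}{b}\Big)^{2/3}\right\}.\tag{2}
$$

**[A Hard Instance].** Take $E=2$, $d_{inv}=K$, $d_s,d_r\ge d/3$, $\Delta\le1/2$ and $V\ge1+Kb$. The last condition is forced by Assumption 3. Let all four blocks be standard Gaussian, and set

$$\gamma_2=\dots=\gamma_K=\sqrt b,\qquad \gamma_1^2=V-1-(K-1)b.$$

Every spurious feature has noise variance $1+\Delta$ in the first environment and $1-\Delta$ in the second. Assumptions 1–3 hold with $M=2$.

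**Proposition 1** (Failure for Every Penalty Weight). *There are absolute constants $c,K_0$ such that the following holds in the hard instance for $n\ge K\ge K_0$, with $Q$ evaluated at $\delta=1/2$.*

*(i) With probability at least $0.9$, the mask $I$ is not a minimizer of (1) for any $\lambda\in[0,c\lambda_*]$.*

*(ii) If $n\le c\,Q(\lambda_*)$, then with probability at least $0.9$, the mask $I$ is not a minimizer of (1) for any $\lambda\ge0$.*

Thus even an oracle that tunes $\lambda$ after seeing the data fails. The five terms of (2) correspond, in order, to five causes of failure:

1. A random feature fits better than a weak invariant feature.
2. The penalty noise of $I$ exceeds the penalty of a spurious mask.
3. Some $K$ spurious features look invariant by chance.
4. Dropping one invariant feature removes enough penalty noise to pay for the added risk.
5. A random feature cancels part of the penalty noise.

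The third cause also affects the gradient penalty used by IRMv1, Fan et al. (2024) and Feng et al. (2026).

**Corollary 1** (Gradient Penalty). *In the hard instance, suppose that $K\ge K_0$, $d\ge K^3$, $V\le cK$ and $K/c\le n\le c\lambda_*\ln d$. With probability at least $0.9$, some mask of $K$ spurious features has a smaller value than $I$ of*
$$\min_v\tfrac12\sum_e\big[\hat R_S^e(v)+\lambda|\nabla\hat R_S^e(v)|^2\big]$$
*for every $\lambda\ge0$.*

## 4. Sparse Invariant Risk Minimization with Optimal Sample Size

### 4.1. A Matching Guarantee for SparseIRM

**Theorem 1.** *Under Assumptions 1–3, there are $C_0,C_1$ depending only on $M$ with the following property. Let $K\ge d_{inv}$, $\lambda\ge C_0\lambda_*$ and $n\ge C_1Q(\lambda)$. Then, with probability at least $1-\delta$:*

*(i) If $K=d_{inv}$, then*
$$\hat{\mathcal L}_\lambda(I)<\hat{\mathcal L}_\lambda(S)\qquad\text{for all }S\ne I\text{ with }|S|\le K.\tag{3}$$

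*(ii) If $Kb\le1$, then (3) holds for the loss $\hat{\mathcal L}_\lambda(S)+\mu|S|$, for every $\mu\in[b/16,b/4]$.*

The condition $Kb\le 1$ can always be arranged by lowering $b$.

Since $Q(C_0\lambda_*)\asymp Q(\lambda_*)$, Theorem 1 and Proposition 1 show that **the sample complexity of optimally tuned SparseIRM is $\Theta(Q(\lambda_*))$**. This holds for two environments and constant confidence, jointly in $K,d,b,V,\Delta$ over the whole range of Proposition 1.

The last term of (2) cannot be dropped. When $\lambda_*\asymp L\asymp1/b$, it exceeds the other terms by a factor of order $K^{1/3}/\ln K$.

### 4.2. A Featurewise Penalty

The factor $K^2$ in $\lambda_*$ arises because spurious features hide each other's shifts. We remove it by examining each feature alone. Let

$$\hat s_j^e=\min_{u\in\mathbb R}\hat{\mathbb E}^e(x_j-uy)^2,\qquad \tau=C_2\sqrt{L/n},\qquad F=\{j:\max_e\hat s_j^e\le\exp(\tau)\min_e\hat s_j^e\},$$

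and define

$$\hat{\mathcal L}^{\rm fw}(S)=\hat R(S)+3\,|S\setminus F|.$$

**Algorithm 1.** Start from $S=\emptyset$. Find the $j\in F\setminus S$ that minimizes $\hat R(S\cup\{j\})$, breaking ties by index. If $\hat R(S\cup\{j\})<(1-\tau^2)\hat R(S)$, add $j$ and repeat. Otherwise, or if no candidate remains, return $S$.

The algorithm does not use $d_{inv}$, $b$, $V$ or $\Delta$.

**Theorem 2.** *Under Assumptions 1–3, let $K=d_{inv}$, and let $\kappa$ be the smallest eigenvalue of the correlation matrix of $x_{inv}$. For suitable $C_2,C_3$ depending only on $M$, each statement below holds with probability at least $1-\delta$.*

*(i) If $n\ge C_3(K+1/b+1/\Delta^2)L$, then (3) holds for $\hat{\mathcal L}^{\rm fw}$.*

*(ii) If $n\ge C_3\big((K+1/b)/\kappa+1/\Delta^2\big)L$, then Algorithm 1 returns $I$ in $O(EndK)$ arithmetic operations.*

Assumption 3 gives $K\le V/b$. So for bounded $V$ and $1/\kappa$, both rates are of order $(1/b+1/\Delta^2)L$. No method can do better.

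**Proposition 2** (Minimax Lower Bound). *Let $E=2$, $M=V=3$, $d_{inv}=K$, $Kb\le1/5$, $\Delta\le1/2$, $d_s,d_r\ge d/3$ and $\delta\le1/4$. Suppose an estimator returns $I$ with probability at least $1-\delta$ on every Gaussian instance satisfying Assumptions 1–3 with $\kappa\ge1/2$. Then*
$$n\ge c\,(1/b+1/\Delta^2)\ln(d/\delta).$$

*Table 1. Samples per environment when $E=2$, $V\asymp1$, $b\asymp1/K$ and $\delta$ is constant.*

| Result | Sample size |
|---|---|
| Condition of Zhou et al. (2022), for $\lambda\ge c\lambda_*$ | at least of order $\Delta^{-4}K^6\ln d$ |
| Same loss (Theorem 1, Proposition 1) | $\Theta\big(\Delta^{-2}K^2(K\ln K+\ln d)\big)$ |
| Gradient penalty, $d\ge K^3$ (Corollary 1) | $\Omega(\Delta^{-2}K^2\ln d)$ |
| Featurewise penalty and minimax rate (Theorem 2, Proposition 2) | $\Theta\big((K+\Delta^{-2})\ln d\big)$ |

## 5. Limitations

As in Zhou et al. (2022), the model is linear and the covariance of the invariant features does not shift. Both theorems use this, whereas Fan et al. (2024) and Feng et al. (2026) allow such shifts. Proposition 1 concerns two environments and $K\ge K_0$. Minimax optimality is proved for bounded $V$. For the gradient penalty we prove only a lower bound. We have not optimized constants or run experiments.

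## 6. Conclusion

SparseIRM identifies the invariant features from order $Q(\lambda_*)$ samples, and no tuning of its penalty weight lowers this order. Testing invariance feature by feature avoids this barrier and reaches the minimax rate in polynomial time.

## References

- Anderson, T. W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. Invariant risk minimization. arXiv:1907.02893, 2019.
- Das, A. and Kempe, D. Submodular meets spectral. *ICML*, 2011.
- Du, J. and Banerjee, A. Computationally efficient methods for invariant feature selection with sparsity. *UAI*, 2025.
- Fan, J., Fang, C., Gu, Y., and Zhang, T. Environment invariant linear least squares. *Annals of Statistics*, 2024.
- Feng, Y., Zhou, S., Guo, X., and Kong, L. Sparse environment-invariant generalized linear model: From statistics to optimization. arXiv:2612.03149, 2026.
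- Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.
- Hsu, D., Kakade, S., and Zhang, T. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
- Joseph, A. Variable selection in high-dimension with random designs and orthogonal matching pursuit. *JMLR*, 2013.
- Krueger, D., et al. Out-of-distribution generalization via risk extrapolation (REx). *ICML*, 2021.
- Peters, J., Bühlmann, P., and Meinshausen, N. Causal inference by using invariant prediction. *JRSS B*, 2016.
- Tropp, J. and Gilbert, A. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2007.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wainwright, M. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inf. Theory*, 2009.
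- Zhang, X., Mazumder, R., and Taeb, A. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.
- Zhou, X., Lin, Y., Zhang, W., and Zhang, T. Sparse invariant risk minimization. *ICML*, 2022.

# Supplemental Material

Section A.1 collects the tools. Sections A.2–A.6 prove the results in the order in which they were stated.

## A. Proofs

### A.1. Basics

Stack the $N=En$ observations, so that each variable becomes a vector in $\mathbb R^N$ and $x_S$ becomes a matrix $X_S$. Write $\langle u,v\rangle=u^\top v/N$ and $\|u\|=|u|/\sqrt N$.

Let $\mathcal W_S$ be the space of vectors that equal $X_S^ev_e$ on environment $e$, for arbitrary $v_1,\dots,v_E$. Let $\mathcal V_S$ be the subspace obtained when all $v_e$ are equal, and $\mathcal U_S$ the subspace obtained when $\sum_ev_e=0$. Then $\mathcal W_S=\mathcal V_S+\mathcal U_S$.

Denote the orthogonal projections onto $\mathcal W_S,\mathcal V_S,\mathcal U_S$ by $\Omega_S,\Pi_S,\Gamma_S$. Put $r_S=y-\Pi_Sy$ and $\theta_S=\|\Pi_S\Gamma_S\|_{op}$. Then

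$$\hat R(S)=\|r_S\|^2,\qquad \hat J(S)=\|(\Omega_S-\Pi_S)y\|^2=\|\Omega_Sr_S\|^2.$$

**Lemma 1.** $(1-\theta_S^2)\hat J(S)\le\|\Gamma_Sr_S\|^2\le\hat J(S)$.

*Proof.* The right inequality follows from $\mathcal U_S\subseteq\mathcal W_S$. For the left one, write $\Omega_Sr_S=f+g$ with $f\in\mathcal V_S$ and $g\in\mathcal U_S$. Then $\hat J(S)=\langle r_S,g\rangle\le\|\Gamma_Sr_S\|\|g\|$. Also $\hat J(S)\ge\|g-\Pi_Sg\|^2\ge(1-\theta_S^2)\|g\|^2$. Combining the two gives the claim. ∎

**Lemma 2** (Vershynin, 2018, Theorem 4.6.1; Hsu et al., 2012). *Let $u\ge1$.*

*(a) Fix an environment and a $q$-dimensional space of linear forms satisfying Assumption 1. If $n\ge C(q+u)$, then with probability at least $1-2\exp(-u)$, all $f,g$ in the space satisfy*
$$|\hat{\mathbb E}^efg-\mathbb E^efg|\le C\sqrt{(q+u)/n}\,\sqrt{\mathbb E^ef^2\,\mathbb E^eg^2}.$$

*(b) Suppose a random vector $\xi$ satisfies $\mathbb E\exp(v^\top\xi)\le\exp(\sigma^2|v|^2/2)$ for all $v$. For a fixed matrix $T$, with probability at least $1-\exp(-u)$,*
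$$|T\xi|^2\le3\sigma^2\|T\|_{op}^2(\operatorname{rank}T+u).$$

### A.2. Proof of Proposition 1

In this proof we take $L=\ln d$ and $\ell=\ln K$, which changes $Q$ only by a constant factor. "With high probability" and $o(1)$ refer to $K\to\infty$, uniformly in the other parameters. Write $a_1=1+\Delta$ and $a_2=1-\Delta$.

Since $N\hat R(I)\sim\chi^2_{2n-K}$ and $N\hat J(I)\sim\chi^2_K$, with high probability

$$\hat R(I)\ge1/3,\qquad\hat J(I)\ge K/(4n).\tag{4}$$

**Step 1) A fixed spurious mask.** Let $B$ consist of $K$ spurious features. For later use, allow $x_j=\zeta_ey+\sqrt{a_e}\,\epsilon_{s,j}$ for $j\in B$, with $\zeta_e\in[1,2]$. Gaussian conditioning gives, in environment $e$,

$$y=\beta_e\sum_{j\in B}x_j+\xi,\qquad\beta_e=\frac{V}{a_e/\zeta_e+KV\zeta_e},\qquad\operatorname{Var}\xi=\frac{Va_e}{a_e+KV\zeta_e^2}\le\frac2K,$$

where $\xi$ is independent of $x_B$.

Subtract $\beta_1X_B\mathbf 1\in\mathcal V_B$ from $y$. What remains is $\xi$ plus a vector whose expected squared norm $\|\cdot\|^2$ is at most $CK^2V(\beta_1-\beta_2)^2$. The projection $\Omega_B-\Pi_B$ depends only on $X_B$ and has rank at most $K$. By Markov's inequality, with probability at least $0.98$,

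$$\hat R(B)\le\frac CK+CK^2V(\beta_1-\beta_2)^2,\qquad\hat J(B)\le\frac Cn+CK^2V(\beta_1-\beta_2)^2.\tag{5}$$

In the hard instance $\zeta_1=\zeta_2=1$, so $K^2V(\beta_1-\beta_2)^2\le4/\lambda_*$. For large $K$, (4) and (5) give

$$\hat{\mathcal L}_\lambda(B)-\hat{\mathcal L}_\lambda(I)\le-\frac14+\lambda\Big(\frac C{\lambda_*}-\frac K{8n}\Big).$$

Fix a small absolute $c_0\le1/512$. The right side is negative for all $\lambda\le c_0\lambda_*$, which proves (i). It is negative for all $\lambda\ge0$ if $n\le c_0\lambda_*K$.

**Step 2) Spurious features that look invariant.** Suppose $d\ge K^3$ and $n\le c_0\lambda_*L$. The function $\zeta\mapsto a_2/\zeta+KV\zeta$ has derivative at least $KV/2$ on $[1,\infty)$. It therefore equals $a_1+KV$ at some $\zeta\in[1,1+4\Delta/(KV)]$.

Call the model with $(\zeta_1,\zeta_2)=(1,\zeta)$ *tilted*. In it $\beta_1=\beta_2$, so (4) and (5) give $\hat R(B)<\hat R(I)$ and $\hat J(B)<\hat J(I)$. We use rejection sampling to find $K$ actual columns that have nearly the tilted law.

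Condition on $(X_I,y)$. With high probability, the squared labels in environment 2 sum to at most $2nV$. The tilted law of one column is then a Gaussian mean shift of its true law, with squared Mahalanobis length

$$\sigma^2\le(\zeta-1)^2\,2nV/a_2\le64n/\lambda_*\le L/8.$$

Let $w$ be the likelihood ratio of the tilted law to the true law. Under the tilted law, $\ln w\sim\mathcal N(\sigma^2/2,\sigma^2)$. Hence $w>\sqrt d$ has tilted probability at most $\exp(-49L/64)\le d^{-1/2}$.

Accept each spurious column independently with probability $(w/\sqrt d)\mathbf 1\{w\le\sqrt d\}$. The number accepted is binomial with mean at least $\sqrt d/6\ge K^{3/2}/6$, so it is at least $K$ with high probability. The accepted columns are independent draws from the tilted law conditioned on $w\le\sqrt d$.

The first $K$ accepted columns are therefore within total variation $Kd^{-1/2}=o(1)$ of $K$ tilted columns. With probability $0.98-o(1)$, they form a mask that beats $I$ for every $\lambda\ge0$.

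**Step 3) Reducing the remaining range.** If $L>K$, then $d\ge K^3$. So Steps 1 and 2 leave only the case

$$n>c_0\lambda_*\max\{K,L\},\qquad\lambda>c_0\lambda_*.\tag{6}$$

In particular $n\ge c_0K^3$ and $n\ge c_0K^2L$. For the rest of this proof, $c$ denotes the constant in the proposition, and no other constant depends on it.

Let $H=\min\{K,L\sqrt{K/n}\}$. For $c\le c_0/4$, (6) gives $c\lambda_*(K+L)\le n/2$. Thus $n\le cQ(\lambda_*)$ forces $n$ to be at most $6c$ times one of the other three terms of (2). In each of the three cases,

$$nb\le6c\,\big(L+\lambda_*(\ell+H)\big).\tag{7}$$

Multiplying by $K/n$ and using (6), we obtain

$$Kb\le6c\Big(\frac{KL}n+\frac{\lambda_*K}n\,\ell+\frac{\lambda_*L}n\sqrt{K^3/n}\Big)\le Cc\,\ell.\tag{8}$$

In particular $b\le1$. We will replace one invariant feature by one random feature.

**Step 4) Dropping an invariant feature.** Let $t$ be the diagonal matrix with entries $1$ on environment 1 and $-1$ on environment 2, so that $\mathcal U_S=t\mathcal V_S$. By Lemma 2(a), with high probability both empirical second-moment matrices of $x_I$ are within $C\sqrt{K/n}$ of $\mathrm{Id}$ in operator norm. Hence $\theta_I^2\le CK/n$.

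Let $u_j$ be a Euclidean unit vector in $\mathcal V_I$ orthogonal to $\mathcal V_{I\setminus\{j\}}$. Then $\Gamma_I-\Gamma_{I\setminus\{j\}}$ is the projection onto $tu_j$. Up to signs, the Gram matrix $G$ of the $u_j$ is $(X_I^\top X_I)^{-1}$ rescaled to have unit diagonal. So $G=\mathrm{Id}+o(1)$ in operator norm.

Given $X_I$, the variables $\psi_j=(tu_j)^\top r_I$ are centered and jointly Gaussian, with covariance at least $(1-\theta_I^2)G\succeq\mathrm{Id}/2$. By Anderson (1955), increasing the covariance of a centered Gaussian cannot increase the probability of a symmetric convex set. Therefore

$$\Pr\big(\max_{j\ge2}\psi_j^2\le\ell/2\mid X_I\big)\le\Pr(\chi_1^2\le\ell)^{K-1}=o(1).$$

Choose $j\ge2$ with $\psi_j^2>\ell/2$. Put $A=I\setminus\{j\}$ and $\omega=u_j^\top y$, so that $r_A=r_I+\omega u_j$.

Gaussian tails and a union bound over $j$ give $|u_j^\top\epsilon|\le C\sqrt\ell$ and $|u_j^\top\Gamma_Ar_I|\le C\theta_I\sqrt\ell$. Since $\omega=\sqrt b\,u_j^\top x_j+u_j^\top\epsilon$,

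$$N\big(\hat R(A)-\hat R(I)\big)=\omega^2\le C(nb+\ell).\tag{9}$$

By (8), $\theta_I^2\omega^2\le(Cc+o(1))\ell$. For small $c$, Lemma 1 now gives

$$|\Gamma_Ar_A|^2\le N\hat J(I)-\psi_j^2+C\theta_I|\omega|\sqrt\ell+\theta_I^2\omega^2\le N\hat J(I)-\ell/3.$$

Decompose $\mathcal V_A^\perp$ orthogonally as $\mathcal N_0\oplus\mathcal N_1\oplus\mathcal N_2$. Here $\mathcal N_0=\mathcal W_A\cap\mathcal V_A^\perp$. For $e=1,2$, the space $\mathcal N_e$ consists of the vectors in $\mathcal W_A^\perp$ supported on environment $e$. Let $q_i$ be the component of $r_A$ in $\mathcal N_i$.

For each fixed $j\ge2$, we have $|q_0|^2=N\hat J(A)\sim(1+b)\chi^2_{K-1}$ and $|q_e|^2\sim(1+b)\chi^2_{n-K+1}$. A union bound over $j$ gives, with high probability,

$$K/2\le|q_0|^2\le4K,\qquad|q_e|^2\asymp n,\qquad|q_1|/|q_2|=1+O(\sqrt{\ell/n}).\tag{10}$$

Since $\theta_A^2|q_0|^2\le\theta_I^2|q_0|^2=o(1)$, Lemma 1 yields

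$$N\hat J(A)\le N\hat J(I)-\ell/4.\tag{11}$$

**Step 5) Adding a random feature.** Condition on $(X_I,\epsilon)$. For a random column $z$, let $z_i$ be its component in $\mathcal N_i$, and put

$$f_i=q_i^\top z_i,\qquad s_i=|z_i|^2,\qquad g_i=f_i/|q_i|.$$

The $g_i$ are independent standard normal variables. The differences $s_i-g_i^2$ are $\chi^2_{\dim\mathcal N_i-1}$ variables independent of them.

Let $\nu=\sqrt L/2$, and let $\nu_0\in[0,\nu]$ be a number chosen below. Each random column satisfies

$$g_0\in[\nu_0,\nu_0+1],\qquad g_1,g_2\in[\nu,\nu+1]$$

with probability at least $d^{-3/4}/C$. Since $d_r\ge d/3$, such a column exists with high probability. Let $S$ be $A$ together with the first one.

The selection does not affect the $\chi^2$ variables. So with high probability

$$s_0\le2\nu_0^2+3K\le n,\qquad s_1\asymp s_2\asymp n,\qquad s_1/s_2=1+O(\sqrt{\ell/n}).$$

Write $f=f_1+f_2\asymp\nu\sqrt n$ and $s=s_1+s_2$. Adding $z$ lowers the pooled residual sum of squares by

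$$N\big(\hat R(A)-\hat R(S)\big)=\frac{(f+f_0)^2}{s+s_0}\ge L/C.\tag{12}$$

It lowers the sum of the two separate residual sums of squares by

$$\frac{f_1^2}{s_1}+\frac{f_2^2}{s_2}=\frac{f^2}s+\frac{s_1s_2}s\Big(\frac{f_1}{s_1}-\frac{f_2}{s_2}\Big)^2\le\frac{f^2}s+C\big(1+\nu\sqrt{\ell/n}\big)^2\le\frac{f^2}s+C.$$

Here we used (10), $|g_1-g_2|\le1$ and $L\ell\le n$.

Put $\varrho=\nu\nu_0/\sqrt n$. Since $f_0\ge\nu_0\sqrt{K/2}$ and $\nu^2K\le n$, subtraction gives

$$N\big(\hat J(A)-\hat J(S)\big)\ge\frac{2ff_0}{s+s_0}-\frac{f^2s_0}{s^2}-C\ge c'\sqrt K\varrho-C'\varrho^2-C.$$

The constants $c',C'$ do not depend on $\nu_0$. Choose $\nu_0$ so that $\varrho=\min\{\nu^2/\sqrt n,\ c'\sqrt K/(2C')\}$. The right side is then at least $H/C-C$.

Together with (9), (11) and (12), this gives

$$N\big(\hat{\mathcal L}_\lambda(S)-\hat{\mathcal L}_\lambda(I)\big)\le C(nb+\ell)-L/C-\lambda\big(\ell/4+H/C-C\big).$$

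For large $K$ and all $\lambda>c_0\lambda_*$, the right side is at most $Cnb-\big(L+\lambda_*(\ell+H)\big)/C$. By (7), this is negative when $c$ is small. Step 1 handles all smaller $\lambda$. The events used hold together with probability $0.98-o(1)$. ∎

### A.3. Proof of Corollary 1

Since $n\ge K/c$, with high probability both empirical second-moment matrices of $x_I$ are at least $\mathrm{Id}/2$. Then

$$|\nabla\hat R_I^e(v)|^2\ge2\big(\hat R_I^e(v)-\min\hat R_I^e\big)\quad\text{for every }v.$$

By (4), the loss of $I$ is at least $1/3+\lambda K/(2n)$.

In the tilted model of Step 2, evaluate the loss of $B$ at $v=\beta_1\mathbf 1$. The residual is $\xi$, which is independent of $x_B$. The expected risk is at most $2/K$, and the expected squared gradient is at most $4K\cdot CV\cdot(2/K)/n$.

With probability at least $0.98$, the loss of $B$ is therefore at most $C/K+C\lambda V/n$ for all $\lambda\ge0$. This is below the loss of $I$ when $V\le cK$ and $K$ is large. The rejection sampling of Step 2 transfers the conclusion to the hard instance. ∎

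### A.4. Proof of Theorem 1

#### A.4.1. Technical Lemmas

Call a mask *clean* if it has size at most $K$ and contains no spurious feature. For a clean mask $S$, write

$$A=S\cap I,\quad m=|I\setminus S|,\quad m'=|S\setminus I|,\quad h=m+m'\le2K,$$
$$D=\hat R(A)-\hat R(I)=\|(\Pi_I-\Pi_A)y\|^2.$$

**Lemma 3.** *Let $\eta^2=CKL/n$ and $\theta^2=C(K+\ell)/n$ with $C$ large, and suppose $\eta,\theta\le1/10$. With probability at least $1-\delta/2$, the following hold.*

*(a) For all $e$, all $|S|\le K$ and all linear forms $f,g$ in $(y,x_I,x_S)$,*
$$|\hat{\mathbb E}^efg-\mathbb E^efg|\le\eta\sqrt{\mathbb E^ef^2\,\mathbb E^eg^2}.$$

*(b) $\theta_I\le\theta$ and $\hat J(I)\le\theta^2$.*

*(c) For all $A\subseteq I$, with $m=|I\setminus A|$,*
$$\|(\Pi_I-\Pi_A)\epsilon\|^2+\|(\Gamma_I-\Gamma_A)r_I\|^2+\theta^{-2}\|(\Pi_I-\Pi_A)\Gamma_Ar_I\|^2\le Cm\ell/n.$$

*(d) For all clean $S$ and $w\in\{r_A,\Gamma_Ar_I\}$,*
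$$\|(\Pi_S-\Pi_A)w\|^2\le C(hL/n)\|w\|^2.$$

*Proof.* (a) Apply Lemma 2(a) with $u=CKL$ to at most $Ed^K$ spaces, each of dimension at most $2K+1$.

(b) Apply Lemma 2(a) with $u=C\ell$ to $x_I$ in each environment, obtaining relative error $\theta/2$. The covariance of $x_I$ does not depend on $e$, so any $f\in\mathcal V_I$ and $g\in\mathcal U_I$ have population inner product zero. By Cauchy–Schwarz over $e$, we get $|\langle f,g\rangle|\le\theta\|f\|\|g\|$.

Next, $\hat J(I)=\|(\Omega_I-\Pi_I)\epsilon\|^2$, and this projection has rank at most $EK$. Apply Lemma 2(b) conditionally on $X_I$.

(c) Recall that $r_I=(\mathrm{Id}-\Pi_I)\epsilon$. Given $X_I$, the three vectors are linear images of $\epsilon$. The maps have ranks at most $m,Em,m$ and norms at most $1,1,\theta_I$. Apply Lemma 2(b) with $u=Cm\ell$. Then take a union bound over the at most $K^m$ sets $A$ for each $m\ge1$. For $m=0$ the vectors vanish.

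(d) Let $Z=S\setminus I$. Whiten $x_Z$, which does not change its span. By (a), $\|(\mathrm{Id}-\Pi_A)X_Zv\|^2\ge|v|^2/2$ for all $v$. With $w'=(\mathrm{Id}-\Pi_A)w$, it follows that

$$\|(\Pi_S-\Pi_A)w\|^2\le2\,|X_Z^\top w'/N|^2.$$

The vector $w'$ depends only on $(X_I,\epsilon)$, which is independent of $X_Z$. So Lemma 2(b) applies conditionally to $X_Z^\top w'/N$, with $\sigma^2=M\|w\|^2/N$ and rank $m'$. Take $u=ChL$ and a union bound over the at most $d^h$ clean masks for each $h\ge1$. ∎

**Lemma 4.** *Suppose $n\ge C(K+1/b)L$. On the event of Lemma 3, we have $\hat R(I)\le2$, and every clean $S$ satisfies*
$$D\ge mb/2,\qquad\hat R(S)-\hat R(I)\ge\tfrac78D-\tfrac1{64}hb.$$

*Proof.* By (a), $\hat R(I)\le\|\epsilon\|^2\le2$. By (a), (c) and Assumption 3,

$$\sqrt D\ge\|(\mathrm{Id}-\Pi_A)X_I\gamma\|-\|(\Pi_I-\Pi_A)\epsilon\|\ge\sqrt{0.9\,mb}-\sqrt{Cm\ell/n}\ge\sqrt{mb/2}.$$

Since $\|r_A\|^2\le2+D$, part (d) gives

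$$\hat R(S)-\hat R(I)=D-\|(\Pi_S-\Pi_A)r_A\|^2\ge D-C(hL/n)(2+D).$$

The claim follows from $h\le2K$ and the bound on $n$. ∎

#### A.4.2. Proof of the Main Theorem

Take $C_0\ge1$, so that $\lambda\ge K^2$. Let $\varepsilon>0$ be a small constant. For $C_1$ large, $n\ge C_1Q(\lambda)$ implies the hypotheses of Lemmas 3 and 4. It also implies

$$\lambda L/n\le\varepsilon,\qquad\lambda\theta^2\le\varepsilon,\qquad K\theta\le1,\qquad\lambda\ell/n\le\varepsilon b,\tag{13}$$

and at least one of

$$\lambda\theta^2\le\varepsilon b,\qquad\lambda\theta L/n\le\varepsilon b.\tag{14}$$

To see (14), consider which entry attains the minimum in (2). The first entry, together with the term $\lambda\ell/b$, gives the first inequality. The second entry gives $n^{3/2}\ge C_1^{3/2}\lambda\sqrt KL/b$. In addition,

$$n^{3/2}\ge C_1^{3/2}\sqrt{(\lambda\ell/b)(\lambda L)(L/b)}=C_1^{3/2}\lambda\sqrt\ell\,L/b.$$

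These two bounds give the second inequality.

We work on the event of Lemma 3. There $\hat{\mathcal L}_\lambda(I)\le2+\lambda\theta^2\le3$.

**Step 1) Masks with a spurious feature.** Let $|S|\le K$, and suppose the set $B$ of spurious features in $S$ is nonempty. Let $\rho=y-v^\top x_S$ be the pooled population least-squares residual. Put $R=\mathbb E\rho^2$ and $\sigma=\sum_{i\in B}v_i$. The contributions of $\epsilon$ and $\epsilon_s$ to $\rho$ give

$$R\ge(1-\sigma)^2+\frac{\sigma^2}{MK}\ge\frac1{1+MK}.$$

Fix $j\in B$. The quantity $\mathbb E^e\rho y$ does not depend on $e$, so it equals $R$. Hence $\mathbb E^e\rho x_j=R-v_ja_j^e$. The average over $e$ is zero, which gives $v_j=R/\bar a_j$.

Let $\Delta_j\ge\Delta$ be the standard deviation of $a_j^e$ over $e$, and put $t_e=(a_j^e-\bar a_j)/\Delta_j$. Let $g\in\mathcal U_S$ equal $t_ex_j$ on environment $e$. Then

$$\Big|\frac1E\sum_et_e\,\mathbb E^e\rho x_j\Big|=\frac{R\Delta_j}{\bar a_j}\ge\frac{R\Delta}M.$$

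We have $\mathbb E^ex_j^2\le V+M\le CV$. Lemma 3(a) and Cauchy–Schwarz give

$$|\langle\rho,g\rangle|\ge R\Delta/M-C\eta\sqrt{RV},\qquad\|g\|\le C\sqrt V,\qquad\|\Pi_S\rho\|\le2\eta\sqrt R.$$

Since $r_S=\rho-\Pi_S\rho$, Lemma 1 yields

$$\sqrt{\hat J(S)}\ge\frac{|\langle r_S,g\rangle|}{\|g\|}\ge\frac{cR\Delta}{\sqrt V}-C\eta\sqrt R.$$

By (13), $\eta^2\le C\varepsilon K/\lambda_*\le C\varepsilon R\Delta^2/V$. For small $\varepsilon$, it follows that $\hat J(S)\ge cR^2\Delta^2/V\ge c/\lambda_*$. Choosing $C_0$ large gives

$$\hat{\mathcal L}_\lambda(S)\ge4\ge\hat{\mathcal L}_\lambda(I)+1.\tag{15}$$

**Step 2) Clean masks.** Let $S\ne I$ be clean, so that $h\ge1$. We claim that

$$\lambda\big(\hat J(I)-\hat J(S)\big)\le C\varepsilon(D+hb).\tag{16}$$

If the first inequality of (14) holds, this follows from $\hat J(I)\le\theta^2$ and $\hat J(S)\ge0$. So assume the second.

Put $p=\Gamma_Ar_I$. This is the noise that the two penalties share, and $\|p\|\le\theta$. Lemmas 1 and 3 give

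$$\hat J(I)\le\|\Gamma_Ir_I\|^2+\theta^4\le\|p\|^2+Cm\ell/n+\theta^4\le\|p\|^2+Ch\ell/n.\tag{17}$$

The last step uses $\theta^4=C\theta^2(K+\ell)/n$ and $K\theta^2\le1$.

For the other penalty, $\hat J(S)\ge\|\Gamma_Ar_S\|^2\ge2\langle p,r_S\rangle-\|p\|^2$. Moreover,

$$r_S=r_I+(\Pi_I-\Pi_A)y-(\Pi_S-\Pi_A)r_A,\qquad\langle p,r_I\rangle=\|p\|^2.$$

By Lemma 3(c) and (d),

$$
\begin{aligned}
\hat J(S)&\ge\|p\|^2-2\sqrt D\,\|(\Pi_I-\Pi_A)p\|-2\,\|(\Pi_S-\Pi_A)p\|\,\|(\Pi_S-\Pi_A)r_A\|\\
&\ge\|p\|^2-\theta^2D-Cm\ell/n-C\theta(hL/n)(2+D).
\end{aligned}
$$

Subtracting this from (17) cancels $\|p\|^2$:

$$\lambda\big(\hat J(I)-\hat J(S)\big)\le Ch\,\frac{\lambda\ell+\lambda\theta L}n+D\Big(\lambda\theta^2+Ch\theta\,\frac{\lambda L}n\Big).$$

Now (13), (14) and $h\theta\le2$ prove (16). Combining (16) with Lemma 4, for small $\varepsilon$,

$$\hat{\mathcal L}_\lambda(S)-\hat{\mathcal L}_\lambda(I)\ge\tfrac34D-\tfrac1{32}hb\ge\tfrac13mb-\tfrac1{32}m'b.\tag{18}$$

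**Step 3) Combining the two cases.** If $K=d_{inv}$, every clean $S\ne I$ has $m\ge1$ and $m'\le m$. So (15) and (18) prove (i).

For (ii), the price $\mu|S|$ changes the right side of (18) to $(b/3-\mu)m+(\mu-b/32)m'$, which is positive. The gap in (15) also survives, because $\mu|I|\le1/4$. ∎

### A.5. Proof of Theorem 2

**Step 1) The set $F$.** Let $s_j^e>0$ be the population version of $\hat s_j^e$. Apply Lemma 2(a) to each pair $(x_j,y)$ in each environment. With probability at least $1-\delta/4$,

$$|\ln(\hat s_j^e/s_j^e)|\le C\sqrt{L/n}\le\tau/2\quad\text{for all }j,e,$$

provided $C_2$ is large.

For an invariant or random feature, $s_j^e$ does not depend on $e$, so $j\in F$. For a spurious feature, $s_j^e=a_j^e$. When $C_3$ is large,

$$\ln\max_ea_j^e-\ln\min_ea_j^e\ge2\Delta/M>2\tau,$$

so $j\notin F$. Thus $F$ is exactly the set of non-spurious features.

**Step 2) Part (i).** Work also on the event of Lemma 3. A mask with a spurious feature has loss at least $3>\hat R(I)$. A clean mask $S\ne I$ has $1\le h\le2m$, so Lemma 4 gives $\hat R(S)>\hat R(I)$.

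**Step 3) Part (ii).** The algorithm is unchanged by rescaling features, so take the features in $F$ to have unit variance. Let $\emptyset=A_0\subset\dots\subset A_K=I$ be the path of forward selection restricted to $I$, run without stopping. This path depends only on $(X_I,\epsilon)$.

Apply the argument of Lemma 3(d) to the at most $(K+1)d$ pairs consisting of a set $A_i$ and one random feature $j$. With probability at least $1-\delta/4$, all these pairs satisfy

$$\hat R(A_i)-\hat R(A_i\cup\{j\})\le C(L/n)\hat R(A_i)\le\tau^2\hat R(A_i).\tag{19}$$

Now let $A=A_i\ne I$. By Lemma 3(a), $X_I^\top X_I/N\succeq(\kappa/2)\mathrm{Id}$ and $\|x_j\|^2\le2$. Therefore

$$D=\|\Pi_Ir_A\|^2\le\frac2\kappa\sum_{j\in I\setminus A}\langle r_A,x_j\rangle^2.$$

Adding $j$ lowers the risk by at least $\langle r_A,x_j\rangle^2/2$. So the best invariant feature lowers it by at least

$$\frac{\kappa D}{4m}\ge\frac{\kappa b}{16}+\frac{\kappa D}{8K}>\tau^2(2+D)\ge\tau^2\hat R(A).$$

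Here we used $D\ge mb/2$ and the bound on $n$.

By this inequality and (19), Algorithm 1 follows the path and stops at $I$. Computing $F$ costs $O(Nd)$ operations. With Gram–Schmidt updates, each of the $K+1$ rounds also costs $O(Nd)$. ∎

### A.6. Proof of Proposition 2

Suppose $P_0,\dots,P_T$ are admissible laws of the data with distinct invariant sets $I_0,\dots,I_T$, where $T\ge d/3$. For some $j\ge1$, the estimator returns $I_j$ with $P_0$-probability at most $\delta/T$. It returns $I_j$ with $P_j$-probability at least $1-\delta$. By data processing,

$$\mathrm{KL}(P_j\|P_0)\ge(1-\delta)\ln(T/\delta)-\ln2\ge\tfrac18\ln(d/\delta).\tag{20}$$

We apply (20) to two Gaussian families. In both, the random features are standard normal, and the spurious noise variances are $2+\Delta$ and $2-\Delta$ in the two environments.

**Step 1) An invariant feature hidden among random features.** Let the invariant features be independent standard normal variables, each with coefficient $\sqrt b$. Fix the positions of $K-1$ of them and of all spurious features. The last invariant feature occupies any of the remaining $d_r+1$ positions.

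These laws are admissible, and their pairwise divergences equal $2nb$. So (20) gives $n\ge c\ln(d/\delta)/b$.

**Step 2) An invariant feature hidden among spurious features.** Let

$$x'\sim\mathcal N(0,\mathrm{Id}_{K-1}),\qquad u=\sqrt{5b}\,\mathbf 1^\top x',\qquad y=u+\epsilon',$$

where $\epsilon'\sim\mathcal N(0,2)$ is independent of $x'$. Add $d_s+1$ features $x_i=y+\xi_i$ with independent centered Gaussian noises. One index $j$ has noise variance $2$ in both environments. The others have variances $2\pm\Delta$. Then

$$y=\tfrac12(u+x_j)+\epsilon,\qquad\epsilon=\tfrac12(\epsilon'-\xi_j).$$

The noise $\epsilon$ has variance $1$ and is independent of $(x',x_j)$. So this is an instance of the model with $x_{inv}=(x',x_j)$. It has $\operatorname{Var}y\le3$ and $\kappa\ge1-1/\sqrt5>1/2$.

It remains to check Assumption 3. Omitting $m$ coordinates of $x'$ gives risk

$$1+\frac{5mb}{4+5mb}\ge1+mb.$$

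Omitting $x_j$ as well gives risk $2+5mb\ge1+(m+1)b$. Thus every choice of $j$ is admissible.

Two choices of $j$ differ only in the variances of two independent noises, each by $\Delta$. Their divergence is at most $Cn\Delta^2$, so (20) gives $n\ge c\ln(d/\delta)/\Delta^2$. Combining the two steps proves the proposition. ∎
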